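# Sharp Regret for Policy Learning from Adaptive Data, with a Known or Unknown Exploration Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive experiments and bandit algorithms leave behind logs from which one would like to learn a good policy. Zhan, Ren, Athey and Zhou studied this problem when each of $K$ actions has probability at least $g_t$ in round $t\le T$. Their upper and lower bounds differ by factors that grow with $K$ and $T$, and their best rate requires the floor $g_t$ to be disclosed. We determine the minimax regret up to universal constants for every policy class and every floor. It is $\min\{1,\sqrt{D/G}\}$, where $G=\sum_t g_t$ and $D$ is a combinatorial dimension of the class.

We then find the cost of not knowing the floor. There is none if the log records all $K$ propensities at each observed context. Suppose instead that it records only the propensity of the chosen action, and that $K\ge3$ and $G\ge(\log T)^4$. For any fixed class with two policies that differ on infinitely many contexts, the minimax regret is then multiplied by a factor of exact order $\sqrt{L/\log(eL)}$, where $L=\log T/\log G$.

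## 1 Introduction

Clinics, advertising platforms and online courses often assign treatments by rules that are updated as outcomes arrive. The records of such a system may be reused later to choose a personalized policy, by an analyst who had no say in how they were gathered. These records are dependent, and actions that the system came to dislike appear in them less and less often.

Zhan et al. (2024) model the situation by a *floor*: in round $t$, each of the $K$ actions is taken with probability at least $g_t$ at every context. Write $G=\sum_{t\le T}g_t$. For a policy class $\Pi$ and outcomes bounded by $M$, their Theorems 1 and 2 place the minimax expected regret between constant multiples of
$$
M\min\Big\{1,\sqrt{\mathrm{Ndim}(\Pi)/G}\Big\}
\qquad\text{and}\qquad
M\sqrt K\;\frac{\kappa(\Pi)+\sqrt{\log T}}{\sqrt G}.
$$
Here $\mathrm{Ndim}$ is the Natarajan dimension and $\kappa$ is the Hamming entropy integral.

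This leaves two questions. The first is the true rate, since the two bounds use different complexity measures and are further separated by $\sqrt K$ and $\sqrt{\log T}$.

The second is what can be achieved when the floor is not disclosed. The upper bound weights round $t$ by $g_t$. Without that knowledge, Zhan et al. recommend uniform weights, whose guarantee is governed by $T^{-1}(\sum_t 1/g_t)^{1/2}$. This has the right order for $g_t\propto t^{-\alpha}$ with $\alpha<1$. It is vacuous for an experiment that randomizes uniformly for $T/2$ rounds and then lowers its floor to $T^{-2}$, although $G$ is then of order $T/K$.

### 1.1 Our Contributions and Related Work

Our first contribution is the minimax rate for each individual policy class. We define the *branching dimension* $D$ of $\Pi$, which equals the VC dimension when $K=2$. The minimax regret is within universal constants of
$$M\min\{1,\sqrt{D/G}\}$$
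(Theorem 1 and Corollary 3.1). Since $D\asymp\kappa(\Pi)^2$, both $\sqrt K$ and $\sqrt{\log T}$ disappear from the upper bound. The lower bound also rises, by up to $\sqrt{\log K}$. The main tool is a maximal inequality for adaptively weighted scores, which depends on neither $K$ nor $T$ and allows data-driven weights.

Our second contribution concerns an unknown floor, where the answer depends on what was logged.

- If the log contains all $K$ propensities at the observed context, a running minimum of the propensities attains the known-floor rate (Corollary 3.2). This always applies when $K=2$.
- Suppose the log contains only the propensity of the chosen action, as in Zhan et al., and let $L=\log T/\log G$. For $G\ge(\log T)^4$, an algorithm that knows neither the floor nor $G$ has regret $O(M\sqrt{(D+L)/G})$. When $D\le\log L$, this improves to $O(M\sqrt{L/(G\log L)})$ (Theorem 4). A matching lower bound holds for $K\ge3$ (Theorem 2).

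For a fixed class covered by Theorem 2, the known-floor rate therefore survives exactly when $G$ is at least a positive power of $T$.

The closest later work is the following. Bibaut et al. (2021) analyze inverse propensity weighting with uniform weights under bracketing entropy, and obtain the optimal power of $T$ for polynomial floors. Jin et al. (2022) use pessimism, so that only the optimal policy needs a floor. They assume that the logging policies are known in full, and their bounds use the Natarajan dimension and carry logarithmic factors. Girard et al. (2025) obtain fast rates under a variance condition. Whitehouse et al. (2026) improve on the minimax rate pointwise, for a fixed process with a polynomial floor. None of these works gives the minimax rate of a given class up to constants, or the cost of an unknown floor.

### 1.2 Other Related Work

Policy learning from independent data is treated by Kitagawa and Tetenov (2018), Athey and Wager (2021) and Zhou et al. (2023); the entropy integral $\kappa$ comes from the last of these. Our basic estimator is that of Zhan et al. (2024), which builds on Hadad et al. (2021), combined with weight clipping (see Su et al., 2020).

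Multiclass *classification* is governed by other dimensions (Brukhim et al., 2022; Hanneke et al., 2026; Pabbaraju, 2026). The branching dimension is closely related to the exponential dimension, an auxiliary quantity in Brukhim et al. (2022). The counting step in our Lemma 1 is known from order shattering and lexicographic standard monomials (Anstee et al., 2002; Felszeghy et al., 2006). The passage from counting to packing is due to Dudley (1978).

Our maximal inequality uses the symmetric-polynomial moments of Schmidt et al. (1995) and a long ghost sample as in Komlós et al. (1992). The estimator for an unknown floor borrows logarithmic smoothing from Sakhi et al. (2024). Its use of exponential averages resembles the treatment of one-sided contamination by Carpentier et al. (2021). The random context labels in Theorem 2 follow the idea of Robins and Ritov (1997).

## 2 Offline Policy Learning

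In round $t\in[T]$, a context $X_t\in\mathcal X$ arrives, an action $W_t\in[K]$ is taken, and an outcome $Y_t$ is observed. Let $\mathcal H_t$ be the history through round $t$. A quantity indexed by $t$ is *predictable* if it is determined by $\mathcal H_{t-1}$.

**Assumption 1.**

(a) $X_t\sim P_X$ is independent of $\mathcal H_{t-1}$, and $W_t$ is drawn from $e_t(X_t;\cdot)$ for a predictable function $e_t$. Moreover $\mathbb E[Y_t\mid\mathcal H_{t-1},X_t,W_t]=\mu(X_t;W_t)$, with $|Y_t|\le M$ and $|\mu|\le M$.

(b) Almost surely $e_t(x;w)\ge g_t$ for all $x,w,t$, where $1/K\ge g_1\ge\dots\ge g_T>0$ are deterministic.

Part (a) covers both the additive noise of Zhan et al. and the two-valued outcomes used in their lower bound. Let $\mathcal P(\bar g)$ be the set of processes with floor $\bar g=(g_t)$. Let $\mathcal P(T,G)$ be the union of these sets over all floors with $\sum_t g_t\ge G$.

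The *basic log* consists of $(X_t,W_t,Y_t,e_t(X_t;W_t))$ for $t\le T$. The *full log* also contains $e_t(X_t;w)$ for every $w$. The two are equivalent when $K=2$.

Throughout, $C$ and $c$ denote positive universal constants, $\asymp$ means equality up to such constants, and $\log$ is natural. We use Freedman's (1975) inequality in the following form. If a martingale $N_t$ starts at zero, has increments bounded by $b$, and has total conditional variance at most $V$, then
$$
\mathbb P\Big(\max_t|N_t|>\sqrt{2Vv}+bv\Big)\le2e^{-v}\qquad(v>0). \tag{1}
$$

### 2.1 Policies and Regret

A policy is a map $\pi:\mathcal X\to[K]$. Its value and regret are
$$
Q(\pi)=\mathbb E\,\mu(X;\pi(X)),\qquad R(\pi)=\sup_{\pi'\in\Pi}Q(\pi')-Q(\pi).
$$
For a score $f_t(w)$ we abbreviate $f_t(\pi(X_t))$ to $f_t(\pi)$. We take suprema over $\Pi$ to be measurable, which is automatic for countable classes.

### 2.2 Policy Class Complexity

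**Definition 1.** Let $k=(k_1,\dots,k_n)$ be positive integers. A nonempty set $F\subset[K]^n$ is a *$k$-tree* if, for every $i$, each prefix of length $i-1$ occurring in $F$ has exactly $k_i$ continuations to a prefix of length $i$ occurring in $F$. The *branching dimension* $D=D(\Pi)$ is the supremum of $\sum_i\log_2k_i$ over all $n$, all $x_1,\dots,x_n$, and all $k$-trees contained in
$$\Pi|_{x_{1:n}}=\{(\pi(x_1),\dots,\pi(x_n)):\pi\in\Pi\}.$$

The actions available at $x_i$ may depend on those chosen earlier, but their number may not.

We assume $1\le D<\infty$. The supremum is then attained, because $\prod_ik_i$ is an integer. Levels with $k_i=1$ can be deleted. Hence there is an optimal tree with all $k_i\ge2$, and its points are distinct and number at most $D$.

Let $\tau(n)=\max_{x_{1:n}}\big|\Pi|_{x_{1:n}}\big|$ be the growth function, and let $\rho(\pi,\pi')=P_X(\pi\ne\pi')$. Let $N_{\rm H}(\eta)$ be the largest $\eta$-covering number of $\Pi$ in normalized Hamming distance over finite sequences of contexts. The entropy integral is $\kappa(\Pi)=\int_0^1\sqrt{\log N_{\rm H}(\eta^2)}\,d\eta$.

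**Lemma 1.**

(a) $\tau(n)\le\lambda^De^{3n/\lambda}$ for every $\lambda\ge4$.

(b) For any $P_X$ and $0<\eta\le1$, a subset of $\Pi$ with pairwise $\rho$-distances greater than $\eta$ has at most $(24/\eta)^{2D}$ elements.

(c) $\mathrm{Ndim}(\Pi)\le D\le C\,\mathrm{Ndim}(\Pi)\log K$, and $D=\mathrm{VC}(\Pi)$ when $K=2$.

(d) $\kappa(\Pi)^2\asymp D$.

The proof is in Appendix A. Both ends of (c) occur. On $d$ points, the class of all maps into two fixed actions has $D=d$, and the class of all maps into $[K]$ has $D=d\log_2K$. Both classes have Natarajan dimension $d$.

## 3 Regret Lower Bounds

In this section, learners may be randomized and may return policies outside $\Pi$.

**Theorem 1.** For every $\Pi$, every floor $\bar g$ with sum $G$, and every learner, even one given $\bar g$ and the full log,
$$
\sup_{\mathcal P(\bar g)}\mathbb E\,R(\hat\pi)\ge\frac M{30}\min\Big\{1,\sqrt{D/G}\Big\}.
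$$

The second bound concerns a learner who may know the total amount of exploration, but not its schedule.

**Theorem 2.** Suppose that two policies in $\Pi$ differ on infinitely many contexts. Let $T\ge16$, $3\le K\le\sqrt T$ and $(\log T)^4\le G\le T/K$, and put $L=\log T/\log G$. Every learner that sees only the basic log satisfies
$$
\sup_{\mathcal P(T,G)}\mathbb E\,R(\hat\pi)\ge cM\min\Bigg\{1,\sqrt{\frac{D+L/\log(eL)}{G}}\Bigg\}.
$$

### 3.1 Proof of Theorem 1

Take an optimal tree on distinct points $x_1,\dots,x_n$, and set $P_X(x_i)=(\log_2k_i)/D$. Let $Z$ be a uniformly random element of the tree, and define the agreement
$$A(\pi,Z)=\sum_iP_X(x_i)\mathbf 1\{\pi(x_i)=Z_i\}.$$
Given $Z_{1:i-1}$, the action $Z_i$ is uniform on $k_i$ values. Also $2-1/k\le k^{0.6}$ for every integer $k\ge2$. Thus every fixed policy $\pi$ satisfies
$$
\mathbb E\,2^{DA(\pi,Z)}=\mathbb E\prod_ik_i^{\mathbf 1\{\pi(x_i)=Z_i\}}\le\prod_i\Big(2-\frac1{k_i}\Big)\le2^{0.6D}. \tag{2}
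$$

In round $t$, give each action $w\ne1$ probability $g_t$, and give action 1 the rest. Let $\epsilon=\frac13\min\{1,\sqrt{D/G}\}$. Outcomes take the values $\pm M$, with means
$$
\mu(x_i;1)=M\epsilon/2,\qquad\mu(x_i;w)=M\epsilon\,\mathbf 1\{w=Z_i\}\quad(w\ne1).
$$
Whether or not $Z_i=1$, the action $Z_i$ beats every other action at $x_i$ by at least $M\epsilon/2$. Some member of $\Pi$ realizes $Z$, so
$$R(\pi)\ge\tfrac12M\epsilon\,(1-A(\pi,Z)).$$

Let $\mathbb P_0$ be the law of the data when all actions $w\ne1$ have mean zero and everything else is unchanged. Given $Z$, round $t$ uses an altered action with probability at most $g_t$. Such a round contributes divergence at most $\epsilon^2$, so $\mathrm{KL}(\mathbb P_Z\|\mathbb P_0)\le G\epsilon^2$.

We apply the inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$. Here $P$ is the joint law of $(Z,\hat\pi)$, and $P'$ is their law when the data come from $\mathbb P_0$ independently of $Z$. By (2),
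$$
(D\log2)\,\mathbb E\,A(\hat\pi,Z)\le G\epsilon^2+0.6D\log2.
$$
Since $G\epsilon^2\le D/9$, this gives $\mathbb E\,A(\hat\pi,Z)\le0.8$. The regret averaged over $Z$ is therefore at least $M\epsilon/10$. ∎

### 3.2 Proof of Theorem 2

Theorem 1 with $g_t=G/T$ supplies the term $D$. It also settles the case where $L$ is below any given universal constant. It remains to prove the bound $cM\sqrt{L/(G\log L)}$ for large $L$. Below, $o(1)$ is uniform as $L\to\infty$; note that $T\ge G\ge L^4$.

The construction mixes good epochs, which explore evenly, with bad epochs, which almost never try one action on certain contexts. The bad epochs are designed to cancel the evidence in the good ones.

**Step 1: Outcomes and epochs.** For a small universal $c_1>0$, set
$$
r=\lceil G\rceil^2,\qquad J=\Big\lfloor\frac{\log T}{4\log r}\Big\rfloor\asymp L,\qquad m=\frac{8G}J,\qquad\epsilon=\frac{c_1}{\sqrt{m\log J}},
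$$
$$
n_j=\lceil\sqrt T\rceil r^j,\qquad p_j=m/n_j.
$$
For large $L$ we have $\log J\le m\le G$, $\sum_{j\le J}n_j\le T$, $p_1\le1/(G\sqrt T)$ and $p_{J+1}\ge T^{-2}$. The experiment begins with $J$ epochs, of lengths $n_1,\dots,n_J$. Each is independently *good* with probability $1/4$, and otherwise *bad*.

Let $P_X$ be uniform on $T^3$ contexts where the two given policies differ. Relabel the actions at each context so that these policies choose 1 and 2, respectively.

Fix $\sigma\in\{\pm1\}$. Give each context three independent random marks:

- a sign $s(x)$ with mean $\sigma\epsilon$;
- a uniform variable $V(x)\in[0,1]$;
- a variable $U(x)\in[\frac14,\frac34]$ with density proportional to $(u-\frac14)^2(\frac34-u)^2$.

Action 1 has outcome $Ms(x)$, and all other actions have outcome 0. Write $O_t=Y_t/M\in\{-1,0,1\}$.

**Step 2: Three laws for one epoch.** Put $p=p_j$. We specify three laws for the sequence $(O_t)$ in epoch $j$ by their conditional probabilities given its past.

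| Law | $O_t=\sigma$ | $O_t=-\sigma$ |
|---|---|---|
| $P_0$ | $p(1-\epsilon)/2$ | $p(1-\epsilon)/2$ |
| $P_{\rm good}$ | $p(1+\epsilon)/2$ | $p(1-\epsilon)/2$ |
| $P_{\rm bad}$ | $p\alpha_t$ | $p(1-\epsilon)/2$ |

Let $\mathcal L_t$ be the likelihood ratio of $P_{\rm good}$ to $P_0$ from the start of the epoch through round $t$. The last row uses
$$
\theta_t=\min\Big\{\frac12,\frac{\mathcal L_{t-1}}4\Big\},\qquad\alpha_t=\frac{1-\epsilon}2-\frac{\epsilon\theta_t}{1-\theta_t}\in\Big[0,\frac{1+\epsilon}2\Big].
$$

The mixture $\frac14P_{\rm good}+\frac34P_{\rm bad}$ agrees with $P_0$ on every sequence with $\max_t\mathcal L_t\le2$. To see this, suppose that they agree on the prefix before round $t$. The posterior probability of the good component is then $\mathcal L_{t-1}/4=\theta_t$. They agree one round further because
$$\theta_t\frac{1+\epsilon}2+(1-\theta_t)\alpha_t=\frac{1-\epsilon}2.$$

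Under $P_0$, the process $\log\mathcal L_t$ is a random walk with nonpositive drift. Its steps are bounded by $C\epsilon$, and its total variance is at most $Cm\epsilon^2$. Since $\epsilon\le c_1/\log J$, inequality (1) gives $P_0(\max_t\mathcal L_t>2)\le J^{-2}$ when $c_1$ is small. Thus the mixture is within $J^{-2}$ of $P_0$ in total variation, and $P_0$ does not depend on $\sigma$.

**Step 3: The logging rule.** In round $t$ of a bad epoch, call $x$ *hidden* if $s(x)=\sigma$ and $V(x)>2\alpha_t/(1+\epsilon)$. No context is hidden in a good epoch.

During epoch $j$, the propensity $a$ of action 1 is $p_{j+1}$ at hidden contexts and $p_j$ elsewhere. After the last epoch it is $T^{-2}$. Each action $w\ge2$ has propensity $(1-a)U_w$, where $U_2=U(x)$ and $U_w=(1-U(x))/(K-2)$ for $w\ge3$. These propensities are at least $1/(8K)\ge p_1$.

Fix the marks and the epoch types. The process then has a deterministic nonincreasing floor: $p_j$ in a good epoch $j$, $p_{j+1}$ in a bad one, and $T^{-2}$ at the end. It belongs to $\mathcal P(T,G)$ if at least $J/8$ epochs are good, which has probability $1-o(1)$.

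**Step 4: The log does not reveal $\sigma$.** Average over the marks and types. We make three changes, each of which moves the law of the log by $o(1)$ in total variation.

First, draw fresh marks in every round. This matters only if a context repeats, which has probability at most $1/T$. The contexts are now independent of the rest of the log.

Second, whenever action 1 is drawn at a hidden context or after the last epoch, redraw the action from $(U_w)_{w\ge2}$. The expected number of such rounds is at most $Jm/r+1/T=o(1)$. The sequences $(O_t)$ in different epochs are now independent and have the mixture laws of Step 2.

Third, in rounds with $W_t\ne1$, record $U_{W_t}$ in place of $(1-a)U_{W_t}$. To bound the effect, condition on the types, the marks $s$ and $V$, and all the $O_t$. The pairs $(W_t,U_{W_t})$ in these rounds are then independent, with a fixed common law. Given $W_t$, the square root of the density of $\log U_{W_t}$ is $C$-Lipschitz and supported on an interval of length $\log3$. A shift by $\log(1-a)$ therefore costs at most $Ca^2$ in squared Hellinger distance. The total cost is at most $C(m\sum_jp_j+T^{-3})=o(1)$.

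After these changes, the log is obtained from $(O_t)$ by a randomization that does not involve $\sigma$. By Step 2, the original laws for $\sigma=1$ and $\sigma=-1$ are within $o(1)$ of each other. This remains true after conditioning on at least $J/8$ good epochs, which does not affect the law of the marks. Write $\mathbb E_\pm$ for expectation under the two conditioned priors.

**Step 5: Regret.** Let $\hat f=P_X(\hat\pi=1)$. The signs of unobserved contexts are independent of the log, and the observed contexts have total mass at most $T^{-2}$. Hence
$$\mathbb E_\sigma Q(\hat\pi)\le\sigma M\epsilon\,\mathbb E_\sigma\hat f+2MT^{-2}.$$
Compare $\hat\pi$ with the first given policy when $\sigma=1$, and with the second when $\sigma=-1$. This yields
$$
\mathbb E_+R(\hat\pi)+\mathbb E_-R(\hat\pi)\ge M\epsilon\,(1-\mathbb E_+\hat f+\mathbb E_-\hat f)-4MT^{-2}\ge(1-o(1))M\epsilon.
$$
Both priors are supported on $\mathcal P(T,G)$, and $\epsilon\asymp\sqrt{L/(G\log L)}$. ∎

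## 4 Regret Upper Bounds

### 4.1 The Policy Learning Algorithm

Choose predictable weights $h_t\in[0,1]$, and predictable outcome estimates $\hat\mu_t$ with $|\hat\mu_t|\le M$. Put $H=\sum_th_t$, and define
$$
\omega_t(w)=\min\Big\{1,\frac{h_t}{e_t(X_t;W_t)}\Big\}\mathbf 1\{W_t=w\},
$$
$$
\gamma_t(w)=h_t\hat\mu_t(X_t;w)+\omega_t(w)\big(Y_t-\hat\mu_t(X_t;w)\big).
$$
The learner returns
$$
\hat\pi\in\arg\max_{\pi\in\Pi}\widehat Q(\pi),\qquad\widehat Q(\pi)=\frac1H\sum_t\gamma_t(\pi). \tag{3}
$$

Clipping introduces a bias, which we measure by the *shortfall*
$$b_t(w)=\big(h_t-e_t(X_t;w)\big)_+.$$
Indeed, $\mathbb E[\omega_t(w)\mid\mathcal H_{t-1},X_t]=h_t-b_t(w)$.

### 4.2 Regret Analysis

The following bound needs no floor.

**Theorem 3.** Suppose Assumption 1(a) holds, and fix $H_0>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, either $H<H_0$ or the policy (3) satisfies
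$$
R(\hat\pi)\le CM\sqrt{\frac{D+\log(1/\delta)}{H_0}}+\frac{4M}H\sum_t\max_wb_t(w).
$$

The proof is in Section 5.2.

### 4.3 Choice of Weights

#### 4.3.1 Scenario I: the floor is known

Take $h_t=g_t$. Then $H=G$, the shortfalls vanish, and (3) is exactly the algorithm of Zhan et al. We integrate the tail bound of Theorem 3, use $R\le2M$, and combine the result with Theorem 1.

**Corollary 3.1.** For every $\Pi$, $K$, $T$ and $\bar g$,
$$
\inf_{\hat\pi}\sup_{\mathcal P(\bar g)}\mathbb E\,R(\hat\pi)\asymp M\min\Big\{1,\sqrt{D/G}\Big\}.
$$
The weights $h_t=g_t$ attain this rate from the basic log.

#### 4.3.2 Scenario II: the floor is unknown and the log is full

Take $h_1=1$ and $h_{t+1}=\min\{h_t,\min_we_t(X_t;w)\}$. Since the floor is nonincreasing, $h_t\ge g_t$, and so $H\ge G$. Moreover $\max_wb_t(w)=h_t-h_{t+1}$, so these terms sum to at most one. The last term of Theorem 3 is thus at most $4M/G$. It is absorbed by the first term when $G\ge1$, and for $G<1$ we use $R\le 2M$.

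**Corollary 3.2.** These weights give $\mathbb E\,R(\hat\pi)\le CM\min\{1,\sqrt{D/G}\}$ on $\mathcal P(\bar g)$, simultaneously for all floors $\bar g$.

#### 4.3.3 Scenario III: the floor is unknown and the log is basic

A very small propensity may now never appear in the log, so a running minimum can stay too large. We make outcomes nonnegative, so that clipping can only bias estimates downward, and then favor the parts of the log that give the largest estimates. Put
$$y_t=\frac{Y_t+M}{2M},\qquad q(\pi)=\frac{Q(\pi)+M}{2M}.$$

Consider the guesses $G'=2^i(\log T)^4\le T$, for $i\ge0$. For each guess, set
$$
r=(G')^{1/20},\qquad J=\Big\lfloor\frac{20\log T}{\log G'}\Big\rfloor+1,\qquad m_0=\frac{G'}{4J}.
$$

**Step 1: Restart the weights.** Divide time into the blocks $I_j=\{t\in[T]:r^{j-1}\le t<r^j\}$, for $j\le J$. Start block $j$ with weight $\bar h_j=\min\{1,G'/r^{j-1}\}$. Within the block, update
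$$h_{t+1}=\min\{h_t,e_t(X_t;W_t)\}.$$

**Step 2: Truncate.** For $m\ge0$, keep only the first $m$ units of weight in each block. That is, for $t\in I_j$ let
$$
h_t^{m}=\min\Big\{h_t,\Big(m-\sum_{s\in I_j,\,s<t}h_s\Big)_+\Big\},\qquad
z_t^m(w)=\min\Big\{1,\frac{h_t^m}{e_t(X_t;W_t)}\Big\}\mathbf 1\{W_t=w\}\,y_t.
$$

**Step 3: Combine the blocks.** Let $c_0$ be a small and $J_0$ a large universal constant, both chosen in Section 5.3.

If $J<\max\{J_0,e^D\}$, put $\psi=\sqrt{(D+J)/G'}$ and
$$
\hat q(\pi)=\max_{n_1+\dots+n_J=J}\ \frac1{Jm_0}\sum_{j=1}^J\sum_{t\in I_j}z_t^{n_jm_0}(\pi), \tag{4}
$$
where the $n_j$ are nonnegative integers.

Otherwise put $\psi=\sqrt{J/(G'\log J)}$. For integers $0\le\ell\le\log_2J$, let $m_\ell=2^\ell m_0$ and $\lambda_\ell=\sqrt{c_0(\log J)/m_\ell}$, and define
$$
\hat q(\pi)=\max_\ell\ \frac1{\lambda_\ell m_\ell}\log\Bigg(\frac1J\sum_{j=1}^J\prod_{t\in I_j}\big(1+\lambda_\ell z_t^{m_\ell}(\pi)\big)\Bigg). \tag{5}
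$$
In either case, cap $\hat q$ at one.

**Step 4: Select a guess.** Let $\check q$ be the same estimator computed from $1-y_t$ in place of $y_t$. Select the guess that minimizes
$$
\Psi(G')=\sup_{\pi\in\Pi}|1-\hat q(\pi)-\check q(\pi)|+\psi,
$$
and return a policy that maximizes the corresponding $\hat q$.

**Theorem 4.** Let $T\ge16$, $(\log T)^4\le G\le T/K$ and $L=\log T/\log G$. This algorithm, which uses neither the floor nor $G$, satisfies
$$
\sup_{\mathcal P(T,G)}\mathbb E\,R(\hat\pi)\le CM\sqrt{\frac{D+L}G}.
$$
If $D\le\log L$, the right side can be replaced by $CM\sqrt{L/(G\log L)}$.

Theorems 2 and 4 match up to universal constants when $D\le\log L$ or $D\ge L$. If $D>\log L$, then $L$ is bounded in terms of $\Pi$. This gives the exact rate for each fixed class.

**Corollary 4.1.** Under the conditions of Theorem 2, the minimax regret over $\mathcal P(T,G)$ from the basic log is
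$$M\sqrt{\frac{L}{G\log(eL)}},$$
up to constants depending only on $D$.

#### 4.3.4 A case study: decision trees

Let $\Pi$ consist of the axis-aligned decision trees of depth $d\ge1$ on $\mathbb R^p$, the class used in the experiments of Zhan et al. Appendix B shows that $D\asymp2^d\log(pK)$. With a known floor or a full log, the minimax regret is therefore of order
$$M\min\Big\{1,\sqrt{2^d\log(pK)/G}\Big\},$$
uniformly in all the parameters.

## 5 Proof of the Upper Bounds

### 5.1 Uniform Concentration of Adaptively Weighted Scores

Let $h_t\ge0$ be predictable, and let $\xi_t(w)$ be $\mathcal H_t$-measurable scores. Suppose that, almost surely and for a constant $\bar H$,
$$
|\xi_t(w)|\le1,\qquad\mathbb E\big[|\xi_t(w)|\mid\mathcal H_{t-1},X_t\big]\le h_t,\qquad\sum_th_t\le\bar H. \tag{6}
$$
Define
$$S(\pi)=\sum_t\big(\xi_t(\pi)-\mathbb E[\xi_t(\pi)\mid\mathcal H_{t-1}]\big).$$
For $i\ge0$, fix a maximal set $\Pi_i\subset\Pi$ with pairwise $\rho$-distances greater than $2^{-i}$. Let $\pi_i$ be a point of $\Pi_i$ nearest to $\pi$. Then $\rho(\pi,\pi_i)\le2^{-i}$, and Lemma 1(b) gives $|\Pi_i|\le(24\cdot2^i)^{2D}$.

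**Proposition 1.** Assume (6). Let $u\ge0$ and $B=D+u$, and suppose $\bar H\ge4B$. With probability at least $1-e^{-u}$, for all $\pi\in\Pi$ and all $i\ge0$ with $2^i\le\bar H/B$,
$$
|S(\pi)|\le C\sqrt{B\bar H},\qquad|S(\pi)-S(\pi_i)|\le C(i+1)2^{-i/2}\sqrt{B\bar H}.
$$

If $\bar H<4B$, we may enlarge it to $4B$. The bound $\sup_\pi|S(\pi)|\le C(\sqrt{B\bar H}+B)$ therefore holds with the same probability for every $\bar H$.

The proof is by chaining, and the difficulty lies at the end of the chain. A union bound over the behaviors of $\Pi$ on all $T$ contexts would bring in $\log T$. The next lemma avoids this.

**Lemma 2.** Assume (6). For $0<\eta\le1/4$, let
$$
\Lambda=\sup_{\pi,\pi'\in\Pi:\ \rho(\pi,\pi')\le\eta}\ \sum_t|\xi_t(\pi)|\,\mathbf 1\{\pi(X_t)\ne\pi'(X_t)\}.
$$
Then, for every integer $s\ge1$,
$$\mathbb E(\Lambda-s)_+^s\le2\eta^{-3D}(4e^9\eta\bar H)^s.$$

*Proof.* Let $\nu$ be the product of $P_X$ and counting measure on $[K]$. For $f\ge0$ on $(\mathcal X\times[K])^s$, put
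$$
\Sigma_t(f)=\sum_{t<t_1<\dots<t_s\le T}\ \sum_{w_1,\dots,w_s}f\big((X_{t_i},w_i)_{i\le s}\big)\prod_{i=1}^s|\xi_{t_i}(w_i)|.
$$
Let $\mathcal E$ be the set of tuples $(x_i,w_i)_{i\le s}$ for which some $\pi,\pi'\in\Pi$ with $\rho(\pi,\pi')\le\eta$ satisfy $w_i=\pi(x_i)\ne\pi'(x_i)$ for all $i$.

**Step 1: Removing the supremum.** Suppose that $v_t\in[0,1]$ have sum $v$. Summing over distinct indices one at a time gives
$$s!\sum_{t_1<\dots<t_s}\prod_iv_{t_i}\ge\prod_{i=0}^{s-1}(v-i)_+\ge(v-s)_+^s.$$
Applying this to each pair $\pi,\pi'$ shows that $(\Lambda-s)_+^s\le s!\,\Sigma_0(\mathbf 1_{\mathcal E})$.

**Step 2: Removing the adaptivity.** Let $F_t=\bar H-\sum_{t'\le t}h_{t'}$, which is nonnegative and predictable. We claim that
$$
\mathbb E[\Sigma_t(f)\mid\mathcal H_t]\le\frac{F_t^s}{s!}\int f\,d\nu^s. \tag{7}
$$
The case $s=0$ is trivial. For the induction step, split the sum by its first index $t_1$. Condition on $\mathcal H_{t_1}$ and apply the claim for $s-1$, with the first argument of $f$ held fixed. Then condition on $\mathcal H_{t_1-1}$, using (6), the independence of $X_{t_1}$ and the predictability of $F_{t_1}$. The left side of (7) is at most
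$$
\frac{\int f\,d\nu^s}{(s-1)!}\ \mathbb E\Big[\sum_{t_1>t}h_{t_1}F_{t_1}^{s-1}\ \Big|\ \mathcal H_t\Big].
$$
Since $h_{t_1}F_{t_1}^{s-1}\le(F_{t_1-1}^s-F_{t_1}^s)/s$, the sum telescopes and (7) follows. Consequently
$$\mathbb E(\Lambda-s)_+^s\le\bar H^s\nu^s(\mathcal E).$$

**Step 3: Counting.** Let $\mathcal E'$ be the projection of $\mathcal E$ onto $\mathcal X^s$. Then $\nu^s(\mathcal E)\le\tau(s)P_X^s(\mathcal E')$.

Draw $n=s+\lfloor s/(2\eta)\rfloor$ independent contexts, so that $2s\le s/(2\eta)\le n\le s/\eta$. Call a set of $s$ indices *caught* if two policies in $\Pi$ disagree at all of them, and at no more than $2s$ of the $n$ indices. At most $\tau(n)^2\binom{2s}s$ sets are caught.

Suppose that the first $s$ contexts lie in $\mathcal E'$, and fix a witnessing pair. Its expected number of disagreements at the remaining contexts is at most $s/2$. By Markov's inequality, $\{1,\dots,s\}$ is then caught with probability at least $1/2$. Exchangeability gives
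$$
P_X^s(\mathcal E')\le2\tau(n)^2\binom{2s}s\Big/\binom ns\le2\tau(n)^2(2s/n)^s\le2\tau(n)^2(4\eta)^s.
$$
Finally, Lemma 1(a) with $\lambda=1/\eta$ gives $\tau(s)\le\tau(n)\le\eta^{-D}e^{3s}$. ∎

*Proof of Proposition 1.* Let $N=\lfloor\log_2(\bar H/B)\rfloor\ge2$, and write
$$
S(\pi)=S(\pi_0)+\sum_{j=1}^N\big(S(\pi_j)-S(\pi_{j-1})\big)+\big(S(\pi)-S(\pi_N)\big).
$$
For fixed $\pi,\pi'$, the difference $S(\pi)-S(\pi')$ is a martingale sum with increments bounded by 4. By (6), its total conditional variance is at most $4\bar H\rho(\pi,\pi')$. The total conditional variance of $S(\pi_0)$ is at most $\bar H$.

At level $j$ there are at most $e^{13(j+1)D}$ pairs $(\pi_j,\pi_{j-1})$, each at distance at most $3\cdot2^{-j}$. Apply (1) with $v=16(j+1)B$, treating $S(\pi_0)$ as level zero. Outside an event of probability $\sum_{j\ge0}2e^{-3(j+1)B}\le e^{-u}/2$, every term of level $j\le N$ has absolute value at most
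$$
C\Big(\sqrt{(j+1)2^{-j}B\bar H}+(j+1)B\Big)\le C(j+1)2^{-j/2}\sqrt{B\bar H}.
$$
The last step uses $B\le2^{-j}\bar H$.

For the remainder, take $\eta=2^{-N}$ and $s=\lceil B\log(1/\eta)\rceil$. Then $s\ge B$, $\eta^{-3D}\le e^{3s}$ and $\eta\bar H\le2B$. Lemma 2 and Markov's inequality give
$$
\mathbb P\big(\Lambda>s+4e^{14}\eta\bar H\big)\le2e^{-2s}\le e^{-u}/2.
$$
Outside this event,
$$|S(\pi)-S(\pi_N)|\le2\Lambda+2\eta\bar H\le CNB\le CN2^{-N/2}\sqrt{B\bar H}.$$
Adding the terms from all levels proves the first claim. Adding those from the levels above $i$ proves the second. ∎

### 5.2 Proof of Theorem 3

Put $u=\log(1/\delta)$ and $B=D+u$. Since $R\le2M$, we may assume $H_0\ge4B$. Define
$$
\xi_t(w)=\frac{\gamma_t(w)+b_t(w)\,(\mu-\hat\mu_t)(X_t;w)}{5M}.
$$
These scores satisfy the first two conditions of (6), and
$$\mathbb E[\xi_t(w)\mid\mathcal H_{t-1},X_t]=\frac{h_t\mu(X_t;w)}{5M}.$$
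It follows that
$$
R(\hat\pi)\le2\sup_\pi|\widehat Q(\pi)-Q(\pi)|\le\frac{10M}H\sup_\pi|S(\pi)|+\frac{4M}H\sum_t\max_wb_t(w). \tag{8}
$$

For each integer $k\ge1$, multiply $\xi_t$ and $h_t$ by the predictable indicator of $\{\sum_{s\le t}h_s\le2^kH_0\}$. Apply Proposition 1 with $\bar H=2^kH_0$, and with $u+k$ in place of $u$. This is allowed because $B+k\le2^kB$. The failure probabilities sum to at most $\delta$.

If $H\ge H_0$, choose $k$ with $2^{k-1}H_0\le H\le2^kH_0$. For this $k$ the indicators all equal one, so
$$
\frac{\sup_\pi|S(\pi)|}H\le C\sqrt{\frac{B+k}{2^kH_0}}\le C\sqrt{\frac B{H_0}}.
$$
Substituting into (8) completes the proof. ∎

### 5.3 Proof of Theorem 4

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We first show that no guess overestimates by much, and that a valid guess is accurate on both sides.

**Lemma 3.** Every guess $G'$ satisfies $\|\sup_\pi(\hat q(\pi)-q(\pi))_+\|_4\le C\psi$. If $\sum_tg_t\ge G'$, then also $\|\sup_\pi(q(\pi)-\hat q(\pi))_+\|_4\le C\psi$.

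*Proof.* Capping $\hat q$ at one increases neither error, and makes both claims trivial when $\psi>1$. We therefore assume $\psi\le1$ and ignore the cap. Note that $21\le J\le21(G')^{1/4}$.

Let $a_t^m(\pi)=\mathbb E[z_t^m(\pi)\mid\mathcal H_{t-1}]$. Let $\bar b_t=\mathbb E[\max_wb_t(w)\mid\mathcal H_{t-1}]$, with the shortfall computed from the untruncated weight $h_t$. Since $y_t\in[0,1]$,
$$
h_t^mq(\pi)-\bar b_t\le a_t^m(\pi)\le h_t^mq(\pi). \tag{9}
$$

**Step 1: Usable weight.** In this step, assume $\sum_tg_t\ge G'$. Call $t\in I_j$ *usable* if $g_t\ge G'/(2Jr^j)$. The usable rounds form a deterministic initial segment of each block. Put
$$m_j^*=\sum_{t\in I_j\text{ usable}}\min\{\bar h_j,g_t\}.$$

We claim that $\sum_j\sum_{t\in I_j}\min\{\bar h_j,g_t\}\ge G'$. This is clear if the minimum is always $g_t$. Otherwise $g_t>\bar h_j=G'/r^{j-1}$ for some $t\in I_j$. By monotonicity, each of the first $t\ge r^{j-1}$ terms is then at least $\bar h_j$, and the claim follows again.

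Unusable rounds contribute at most $G'/(2J)$ per block. Hence $\sum_jm_j^*\ge G'/2=2Jm_0$. There are therefore deterministic integers $n_j^*\ge0$ with
$$\sum_jn_j^*=J,\qquad n_j^*m_0\le m_j^*.$$

Within $I_j$ we have $h_t\ge\min\{\bar h_j,g_t\}$. So if $m\le m_j^*$, the weights $h_t^m$ in block $j$ sum to $m$ and vanish at unusable rounds. Let $\Delta_j$ be the sum of $\bar b_t$ over the usable rounds of $I_j$, and let $\Delta=\max_j\Delta_j$. By (9),
$$
\sum_{t\in I_j}a_t^m(\pi)\ge mq(\pi)-\Delta\qquad\text{whenever }m\le m_j^*. \tag{10}
$$

To bound $\Delta$, observe that $\bar b_t\le g_t^{-1}\mathbb E[b_t(W_t)\mid\mathcal H_{t-1}]$. The variable $b_t(W_t)$ is the decrease of the running minimum in round $t$, so its sum over $I_j$ is at most $\bar h_j$. At usable rounds, $\bar h_j/g_t\le2Jr$.

For nonnegative variables $\zeta_t$, the convexity inequality of Burkholder et al. (1972) states that
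$$\Big\|\sum_t\mathbb E[\zeta_t\mid\mathcal H_{t-1}]\Big\|_4\le C\Big\|\sum_t\zeta_t\Big\|_4.$$
Thus $\|\Delta_j\|_4\le CJr$ and $\|\Delta\|_4\le CJ^{5/4}r$. Since $J^{7/4}\sqrt{\log J}\le CJ^{9/5}\le C(G')^{9/20}$, we obtain
$$
\frac{\|\Delta\|_4}{m_0}\le\frac{CJ^{9/4}r}{G'}\le C\sqrt{\frac J{G'\log J}}\le C\psi. \tag{11}
$$

**Step 2: The estimator (4).** There are at most $4^J$ vectors $(n_j)$. For each of them, the scores satisfy (6) with $\bar H=Jm_0=G'/4$. Apply Proposition 1 with a union bound and integrate the tail. The maximum of $|S(\pi)|/(Jm_0)$ over all policies and vectors then has $L^4$ norm at most $C\psi$.

By (9), the conditional means for any vector sum to at most $Jm_0q(\pi)$, which proves the first claim. By (10), those for $(n_j^*)$ sum to at least $Jm_0q(\pi)-J\Delta$. The second claim now follows from (11).

**Step 3: Exponential averages.** Suppose now that $J\ge J_0$ and $D\le\log J$. For large $J_0$ we have $m_0\ge J^2$. Fix $\ell$, write $m=m_\ell$ and $\lambda=\lambda_\ell\le1$, and omit the superscript $m$. Define
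$$
E_j(\pi)=\prod_{t\in I_j}\frac{1+\lambda z_t(\pi)}{1+\lambda a_t(\pi)},\qquad
\Xi(\mathcal A)=\sup_\pi\Bigg|\log\Bigg(\frac1{|\mathcal A|}\sum_{j\in\mathcal A}E_j(\pi)\Bigg)\Bigg|.
$$
We claim that every nonempty deterministic $\mathcal A\subset[J]$ satisfies
$$
\|\Xi(\mathcal A)\|_4\le C\big(1+\log(J/|\mathcal A|)\big). \tag{12}
$$

Each factor of $E_j(\pi)$ has conditional mean one and conditional second moment at most $\exp(\lambda^2h_t^m)$. Given the earlier blocks, $E_j(\pi)$ therefore has mean one and second moment at most $e^{\lambda^2m}=J^{c_0}$.

On $I_j$, the scores $\lambda^{-1}\log(1+\lambda z_t(w))$ satisfy (6) with $\bar H=m$. Let $S_j$ be their centered sum, and let $\varphi(v)=v-\log(1+v)$. Then $\log E_j=\lambda S_j-V_j$, where
$$
V_j(\pi)=\sum_{t\in I_j}\Big(\mathbb E[\varphi(\lambda z_t(\pi))\mid\mathcal H_{t-1}]-\varphi(\lambda a_t(\pi))\Big).
$$
For $v\ge0$ we have $0\le\varphi(v)\le v^2/2$ and $0\le\varphi'(v)\le v$. It follows that
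$$
|V_j(\pi)|\le\lambda^2m,\qquad|V_j(\pi)-V_j(\pi')|\le2\lambda^2m\,\rho(\pi,\pi').
$$

Put $\Theta=\max_j\sup_\pi|\log E_j(\pi)|$, so that $\Xi(\mathcal A)\le\Theta$. Proposition 1 and a union bound over blocks give $\|\Theta\|_8\le C\log J$. This proves (12) when $|\mathcal A|<\sqrt J$.

For $|\mathcal A|\ge\sqrt J$, apply Proposition 1 to each block with $u=2\log J$ and $i=\lceil\log_2J\rceil$. Its conditions hold because $m\ge J^2$. With probability at least $1-1/J$,
$$
\Theta\le C\sqrt{c_0}\log J\le\frac{\log J}{10},\qquad
\max_j\sup_\pi\Big|\log\frac{E_j(\pi)}{E_j(\pi_i)}\Big|\le\frac{C(\log J)^2}{\sqrt J}\le1. \tag{13}
$$
Here we first choose $c_0\le1/20$ small enough, and then $J_0$ large enough.

For fixed $\pi$, the variable $\min\{E_j(\pi),J^{1/10}\}$ has conditional mean in $[1-J^{c_0-1/10},1]\subset[3/4,1]$. By Azuma's inequality, its average over $j\in\mathcal A$ lies in $[1/2,5/4]$, except with probability at most $2\exp(-J^{3/10}/32)$. Since $\log|\Pi_i|\le C(\log J)^2$, this holds for all of $\Pi_i$ with probability at least $1-1/J$.

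On the event (13), truncation at $J^{1/10}$ has no effect. Hence $\Xi(\mathcal A)\le2$ with probability at least $1-2/J$, and
$$\|\Xi(\mathcal A)\|_4\le2+(2/J)^{1/8}\|\Theta\|_8\le C.$$
This proves (12).

**Step 4: The estimator (5).** Let $\hat q_\ell$ be the $\ell$-th term in (5), and note that $1/(\lambda_\ell m_\ell)\le C2^{-\ell/2}\psi$. By (9), $\prod_{t\in I_j}(1+\lambda a_t(\pi))\le e^{\lambda mq(\pi)}$. Therefore
$$\hat q_\ell(\pi)-q(\pi)\le\Xi([J])/(\lambda m).$$
Applying (12) and summing over $\ell$ proves the first claim.

For the second claim, let $\mathcal A_\ell=\{j:n_j^*\ge2^\ell\}$. We have $J=\sum_jn_j^*\le\sum_\ell2^\ell|\mathcal A_\ell|$, so some $\ell\le\log_2J$ satisfies $|\mathcal A_\ell|\ge4^{-\ell}J/2$. Fix this $\ell$. For $j\in\mathcal A_\ell$, inequality (10) and the bound $\sum_{t\in I_j}a_t(\pi)^2\le m\bar h_j$ give
$$
\sum_{t\in I_j}\log(1+\lambda a_t(\pi))\ge\lambda mq(\pi)-\lambda\Delta-\bar h_j\log J.
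$$

If $|\mathcal A_\ell|<\sqrt J$, put $\mathcal A=\mathcal A_\ell$. Otherwise obtain $\mathcal A$ by discarding the indices $j\le40$. This removes at most half of $\mathcal A_\ell$, and the remaining blocks have $\bar h_j\le1/G'$. In both cases
$$\bar h_j\log J\le1+2\log(J/|\mathcal A|)\quad(j\in\mathcal A),\qquad\log(J/|\mathcal A|)\le C(\ell+1).$$
Keeping only the blocks of $\mathcal A$ in (5), we find
$$
q(\pi)-\hat q_\ell(\pi)\le\frac\Delta{m_0}+\frac{\Xi(\mathcal A)+1+3\log(J/|\mathcal A|)}{\lambda m}.
$$
By (11) and (12), the right side has $L^4$ norm at most $C\psi+C(\ell+1)2^{-\ell/2}\psi\le C\psi$. ∎

*Proof of Theorem 4.* For each guess, let $\Omega(G')$ be the larger of $\sup_\pi(\hat q-q)_+$ and $\sup_\pi(\check q-(1-q))_+$. The identity
$$q-\hat q=(1-\hat q-\check q)+\big(\check q-(1-q)\big)$$
shows that $\sup_\pi|\hat q-q|\le\Psi(G')+\Omega(G')$.

Let $G^\circ$ be the guess with $G^\circ\le G<2G^\circ$, and let $\psi^\circ=\psi(G^\circ)$. Lemma 3, applied to both $y_t$ and $1-y_t$, gives
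$$\|\Psi(G^\circ)\|_4\le C\psi^\circ,\qquad\|\Omega(G')\|_4\le C\psi(G')\quad\text{for every guess }G'.$$
The selected guess $\widehat G$ satisfies $\psi(\widehat G)\le\Psi(\widehat G)\le\Psi(G^\circ)$. By the Cauchy–Schwarz and Markov inequalities,
$$
\mathbb E\,\Omega(\widehat G)\le\sum_{G'}\|\Omega(G')\|_2\ \mathbb P\big(\Psi(G^\circ)\ge\psi(G')\big)^{1/2}
\le C\sum_{G'}\psi(G')\min\Big\{1,\Big(\frac{\psi^\circ}{\psi(G')}\Big)^2\Big\}.
$$
The guesses split into two consecutive ranges, according to whether (4) or (5) is used. Within each range, doubling $G'$ divides $\psi$ by at least $\sqrt2$. The last sum is thus at most $C\psi^\circ$, and
$$
\mathbb E\,R(\hat\pi)\le4M\,\mathbb E\big[\Psi(\widehat G)+\Omega(\widehat G)\big]\le CM\psi^\circ.
$$

At $G^\circ$ we have $L\le J\le CL$, so $\psi^\circ\le C\sqrt{(D+L)/G}$. If $D\le\log L$, then either (5) is used, or $J<J_0$ and both $D$ and $L$ are bounded by universal constants. In both cases $\psi^\circ\le C\sqrt{L/(G\log L)}$. ∎

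## 6 Discussion

With a known floor, the difficulty of policy learning from adaptive data depends only on the ratio $D/G$. With an unknown floor, it also depends on the format of the log. Recording the smallest propensity at each observed context, which is one extra number per round, is enough for Corollary 3.2. Without that number, the regret can grow by the unbounded factor in Corollary 4.1.

Two ranges remain open for the basic log with an unknown floor. We do not treat $G<(\log T)^4$. Also, if the class grows with $T$ so that $\log L<D<L$, Theorems 2 and 4 can differ by a factor of order up to $\sqrt{\log L}$.

We have not optimized the constants or studied computation. Scenarios I and II need one call to a standard policy optimizer. The objective (5) is not additive over rounds, and a comparably simple algorithm with the same guarantee would be useful.

## Appendix A: Proof of Lemma 1

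**(a)** Every $F\subset[K]^n$ satisfies
$$
|F|\le\#\{k:F\text{ contains a }k\text{-tree}\}.
$$
We prove this by induction on $n$, the case $n=0$ being trivial. Let $F_a$ be the set of prefixes of length $n-1$ with at least $a$ continuations in $F$. Then $|F|=\sum_{a\ge1}|F_a|$. If $F_a$ contains a $k'$-tree, then $F$ contains a $(k',a)$-tree, which completes the induction.

For $F=\Pi|_{x_{1:n}}$, every such $k$ has $\prod_ik_i\le2^D$. With $\beta=\log_2\lambda\ge2$, it follows that
$$
|F|\le\sum_k\Big(\frac{2^D}{\prod_ik_i}\Big)^\beta=\lambda^D\Big(\sum_{a\ge1}a^{-\beta}\Big)^n,
$$
where $k$ ranges over all vectors of positive integers. The last sum is at most
$$1+2^{-\beta}+\int_2^\infty v^{-\beta}\,dv\le1+3/\lambda.$$

**(b)** Suppose the subset has $N\ge2$ elements. Draw $n=\lceil2\eta^{-1}\log N\rceil\le4\eta^{-1}\log N$ contexts from $P_X$. With probability at least $1-\binom N2e^{-\eta n}>0$, they distinguish all pairs. Hence $N\le\tau(n)$. Part (a) with $\lambda=24/\eta$ gives $N\le(24/\eta)^D\sqrt N$, as required.

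**(c)** A Natarajan-shattered set carries a $(2,\dots,2)$-tree, so $d=\mathrm{Ndim}(\Pi)\le D$. For $K=2$, a tree with all $k_i\ge2$ is a full cube, so $D=\mathrm{VC}(\Pi)$.

In general, an optimal tree has $2^D$ elements and $n\le D$ levels. Haussler and Long (1995) show that $\tau(n)\le\sum_{i\le d}\binom niK^{2i}$. Thus $2^D\le(eK^2D/d)^d$, which implies $D\le Cd\log K$.

**(d)** A maximal packing is a cover, so (b) gives $\kappa(\Pi)\le C\sqrt D$.

For the converse, use the tree and the distribution $P_X$ of Section 3.1. By (2) and Markov's inequality, any policy is within $\rho$-distance $0.2$ of at most a fraction $2^{-D/5}$ of the tree's elements. Choose a finite sequence of contexts whose empirical distribution is within $0.1$ of $P_X$ in total variation. A $0.1$-cover for this sequence is a $0.2$-cover for $\rho$. Therefore $N_{\rm H}(0.1)\ge2^{D/5}$, and $\kappa(\Pi)\ge c\sqrt D$. ∎

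## Appendix B: The Branching Dimension of Decision Trees

**Lower bound.** Decision trees of depth $d$ can label $2^d$ points on the first axis arbitrarily, so $D\ge2^d\log_2K$.

If $p\ge3$, use the first $d-1$ levels to cut the first axis into $2^{d-1}$ cells. In each cell, place $\lfloor\log_2(p-1)\rfloor$ points so that the indicator of every subset of them is one of the other coordinates. The last split then shatters each cell separately, so $D\ge2^{d-1}\lfloor\log_2(p-1)\rfloor$. Together, these bounds give $D\ge c2^d\log(pK)$.

**Upper bound.** Take $n\le D$ points that carry an optimal tree in the sense of Definition 1. A decision node receiving $n'$ of these points can split them in at most $p(n'+1)$ ways. By the arithmetic–geometric mean inequality, the $2^l$ nodes at level $l$ can act in at most $(p(1+n2^{-l}))^{2^l}$ ways. The leaves can be labeled in $K^{2^d}$ ways. Using $\log_2(1+v)\le2\sqrt v$, we obtain
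$$
D\le2^d\log_2(pK)+\sum_{l<d}2^l\log_2(1+D2^{-l})\le2^d\log_2(pK)+5\sqrt{2^dD}.
$$
Hence $D\le C2^d\log(pK)$. ∎
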